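# Universality without Stability: Euler Randomized Signature with Saturating Activations and Arbitrarily Large Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized signature was proposed as a reservoir with dense $N(0,1)$ weights. Its vector fields then have Lipschitz constants of order $\sqrt{k}$ in dimension $k$, which puts it outside the existing infinite-width theory. We consider its Euler scheme with a Gaussian initial state and an activation of bounded variation with two different limits, such as tanh.

We construct bounded linear readouts which reproduce signature to any fixed depth and accuracy, for controls of bounded length and for Brownian motion, once $k$ exceeds a constant times the number of steps. Neither the readouts nor the constant depend on the variance of the weights, provided it is at least $1/k$. Universal approximation follows.

When $k$ times the variance diverges and the number of steps is $o(k)$, the state remains Hölder stable for Lipschitz controls. With at least two Brownian controls and vanishing mesh, it stays at a fixed distance from every linear image of truncated signature. We also prove approximation results for the undiscretized equation, under arbitrarily weak added noise or from a specially chosen initial state.

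## 1 Introduction

Reservoir computing splits an input-output map into an untrained dynamical system and a trained linear readout. For controlled differential equations the canonical reservoir is signature, the collection of iterated integrals of the control $u$. Cuchiero, Gonon, Grigoryeva, Ortega and Teichmann [1] proposed to replace it by *randomized signature*,

$$dX_t=\sum_{i=0}^d\sigma(A_iX_t+b_i)\,du^i_t,\qquad X_t\in\mathbb R^k, \tag{1}$$

with entries of $A_i$ and $b_i$ drawn, for instance, independently from $N(0,1)$. They asked whether regressions on such a state approximate general dynamics. Their heuristic is that $X$ behaves like a random projection of signature. Their theorem concerns a different system, which is linear and is forced by signature itself.

Later work takes one of three routes.

- With weights of variance $1/k$ and a Lipschitz activation there is an infinite-width limit [12]. For linear vector fields it is described by signature kernels [8, 12, 15], and universality is known [13].
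- In discrete time, universality is known for matrices with prescribed zero blocks, which store the whole input in a delay line [5].
- Signature coefficients can be recovered from the flow of suitable random fields if it is observed from all initial values [10].

None of these covers one trajectory of (1) with dense $N(0,1)$ weights. In that case Gronwall's inequality loses a factor $e^{C\sqrt k}$, and physics predicts strong chaos [16]. It has been argued that such chaos can help computation [19], but we know of no approximation theorem in this regime.

We show that approximation does not need stability. For saturating activations and the Euler scheme with $n$ steps, the situation is as follows.

- **Signature is approximately a linear image of the state.** This holds for $k\ge Cn$ and every weight variance at least $1/k$, with the same explicit readouts (Theorems 2.2 and 2.3).
- **The state need not be approximately a linear image of signature.** Take $N(0,1)$ weights and $n\to\infty$ with $n=o(k)$. For Lipschitz controls there is a stable limit (Theorem 3.1). For two or more Brownian controls, a fixed amount of the energy of the state escapes all Wiener chaoses of bounded order (Theorem 3.2).

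The explanation of the first statement comes from one-bit compressed sensing. A saturated neuron reports only a sign, but a sign becomes linear after averaging over a uniformly distributed offset, called a *dither* [9]. The initial state supplies such an offset, because the component of $X_t$ along $X_0$ is almost conserved. The readout reweights the neurons so that the offsets look uniform. All other features of the state then drop out, however unstable they are.

Section 4 removes the discretization in two ways. One case remains open: we have not been able to treat the undiscretized, noiseless equation with $N(0,1)$ weights and a *random* initial state.

## 2 Reservoirs of arbitrary gain and their readouts

On $\mathbb R^k$ we use $\langle x,y\rangle=\frac1k\sum_jx_jy_j$ and the associated norm. Let $G_0,\dots,G_d$ be $k\times k$ matrices with $N(0,1/k)$ entries, and let $b_0,\dots,b_d,X_0$ have $N(0,1)$ entries, all independent. For a *gain* $g\ge1$ put

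$$F_i(x)=\sigma(gG_ix+b_i).$$

The usual mean-field scaling has $g$ constant, and the $N(0,1)$ weights of [1] correspond to $g=\sqrt k$.

**Definition 2.1.** *An activation $\sigma:\mathbb R\to\mathbb R$ is* saturating *if it is right-continuous, has finite total variation, and its limits $\sigma(\pm\infty)=\mu\pm\nu$ satisfy $\nu\ne0$.*

This includes tanh, the logistic function, arctan and threshold functions. It excludes the identity and ReLU.

Given increments $\Delta^i_l$, $0\le l<n$, the Euler scheme and the iterated sums are

$$X_{l+1}=X_l+\sum_{i=0}^dF_i(X_l)\Delta^i_l,\qquad S^\emptyset_l=1,\qquad S^{wi}_l=\sum_{m<l}S^w_m\Delta^i_m. \tag{2}$$

Here $w$ is a word in $\{0,\dots,d\}$. For a control on $[0,1]$ we take $\Delta_l=u_{(l+1)/n}-u_{l/n}$.

Let $o=X_0/\|X_0\|$, let $P$ be the orthogonal projection onto $o^\perp$, and let $\gamma$ be the standard normal density. For $R\ge1$ put

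$$\psi(z)=\frac{\operatorname{sgn}(z)1_{R<|z|\le R+1}}{2\nu\gamma(z)},\qquad \chi(z)=\frac{1_{|z|\le R}}{2\nu\gamma(z)}.$$

With $\odot$ denoting the componentwise product, define the readouts

$$W_i=P\,\psi(G_io),\qquad W_{wi}=P\big(\chi(G_io)\odot G_iW_w\big)\quad(w\ne\emptyset). \tag{3}$$

For given $R$ they involve neither the gain, the biases nor the mesh.

**Theorem 2.2.** *Let $\sigma$ be saturating, $M,L\ge1$ and $0<\epsilon<1/2$. There are $R$ and $C$, depending only on $\sigma,M,L,\epsilon$, such that the following holds for all $d,n,g\ge1$ and $0<p<1/2$.*

1. *Fix increments with $\sum_{i,l}|\Delta_l^i|\le L$. If $k\ge C(n+\log(d/p))$, then with probability at least $1-p$,*
$$\|W_w\|\le C,\qquad \max_{l\le n}|\langle W_w,X_l\rangle-S^w_l|\le\epsilon\qquad\text{for all }1\le|w|\le M.$$
2. *If $\sigma$ is also Lipschitz and $k\ge C(dn^2\log(2g)+\log(1/p))$, the same conclusion holds simultaneously for all such increments.*

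*If we restrict to $g=\sqrt k$, and the variation of $\sigma$ outside $[-r,r]$ is $O(1/r)$, then $C$ can be taken polynomial in $1/\epsilon$, with degree depending on $\sigma,M,L$.*

From now on $d$ is fixed. By *Brownian controls* we mean $B=(B^0,\dots,B^d)$, where $B^0_t=t$ and the other components are independent Brownian motions, independent of the reservoir.

**Theorem 2.3.** *Let $\sigma$ be saturating and let (2) be driven by Brownian controls. For all $M$ and $\epsilon>0$ there are $R$ and $C$ such that, for all $g,n\ge1$ and $k\ge Cn$,*

$$\mathbb E\max_{l\le n}|\langle W_w,X_l\rangle-S^w_l|^2\le\epsilon\qquad\text{for all }1\le|w|\le M.$$

Let $\mathcal U_L$ be the set of Lipschitz controls on $[0,1]$ with $u_0=0$, $u^0_t=t$ and $\sum_i|\dot u^i|\le L$, equipped with the supremum norm.

**Corollary 2.4.** *Let $\sigma$ be saturating and $\epsilon>0$. In each of the following cases there is a constant $C$, independent of $k,n,g$, with the stated property.*

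1. *Let $\sigma$ be Lipschitz, and let $Y:[0,1]\times\mathcal U_L\to\mathbb R$ be continuous and non-anticipating. If $n\ge C$ and $k\ge Cn^2\log(2g)$, then with probability at least $1-e^{-k/C}$ some affine readout satisfies*
$$\sup_{t,u}|Y_t(u)-c-\langle W,X_{\lfloor nt\rfloor}(u)\rangle|\le\epsilon.$$
2. *Let $Y\in L^2(dt\otimes\mathbb P)$ be progressively measurable for the filtration of $B$. If $n\ge C$ and $k\ge Cn$, then some affine readout, independent of $B$, satisfies*
$$\mathbb E\int_0^1|Y_t-c-\langle W,X_{\lfloor nt\rfloor}\rangle|^2d t\le\epsilon.$$

*In both cases $|c|+\|W\|\le C$ on the event $\max_i\|G_i\|\le3$.*

Only the scalar output $Y$ enters. The corollary therefore applies to observables of controlled or stochastic differential equations on any state space, as long as they are continuous or square integrable respectively.

*Remark 2.5.* The readouts and $\mathbb E\|X_l\|^2$ are bounded. Hence minimizing the empirical absolute loss over a ball of readouts, from $N$ independent samples, has expected excess risk $O(N^{-1/2})$ uniformly in $k,n,g$ [2].

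## 3 Stable and unstable dynamics at large gain

In this section $\sigma$ is saturating, $k\to\infty$, and $g=g_k\to\infty$ at any speed. For $u\in\mathcal U_L$ we interpolate the scheme by

$$X^{u,n}_t=X_0+\sum_i\int_0^tF_i(X^{u,n}_{[s]})\,du^i_s,\qquad [s]=\lfloor ns\rfloor/n.$$

**Theorem 3.1.** *There are $C,\kappa>0$, depending only on $\sigma,d,L$, such that for $u,v\in\mathcal U_L$ and $n,n'=o(k)$,*

$$\sup_t\|X^{u,n}_t-X^{v,n'}_t\|\le C\Big(\|u-v\|_\infty+\frac1n+\frac1{n'}\Big)^\kappa+o_{\mathbb P}(1).$$

*If moreover $n\to\infty$, then $\langle X^{u,n}_s,X^{v,n}_t\rangle$ converges in probability, uniformly in $s,t$, to a deterministic kernel satisfying*

$$K^{uv}_{s,t}=1+\mu^2\sum_iu^i_s\sum_iv^i_t+\frac{2\nu^2}{\pi}\sum_i\int_0^s\!\!\int_0^t\arcsin\frac{K^{uv}_{r,r'}}{\sqrt{K^{uu}_{r,r}K^{vv}_{r',r'}}}\,dv^i_{r'}\,du^i_r.$$

Brownian controls behave differently. Let $\Pi_M$ be the projection onto the Wiener chaoses of $B$ of order at most $M$, taken with the weights, biases and initial state frozen.

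**Theorem 3.2.** *Let $d\ge2$, let (2) be driven by Brownian controls, and let $n\to\infty$ with $n=o(k)$. There is $c=c(\sigma,d)>0$ such that, for every $M$,*

$$\liminf_{k\to\infty}\mathbb E\|X_n-\Pi_MX_n\|^2\ge c.$$

Signature coordinates of length at most $M$ lie in the range of $\Pi_M$. So no linear image of signature truncated at a fixed depth approximates $X_n$, even if the linear map depends on the weights. Nevertheless Theorem 2.3 applies to the same reservoir.

## 4 Undiscretized equations

Let $\sigma$ be Lipschitz and $u\in\mathcal U_L$. By Gronwall's inequality the Euler error is at most $Cge^{Cg}/n$ when $\max_i\|G_i\|\le3$. Taking $n=\lfloor k^{1/3}\rfloor$ extends Corollary 2.4(1) to exact solutions for $g\le c\log k$ and large $k$. The next two results reach $N(0,1)$ weights.

First, any positive amount of noise in the neurons allows arbitrary gain. Write $\operatorname{Sig}^w_t$ for the iterated integrals of the control.

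**Theorem 4.1.** *Let $\sigma$ be saturating and fix $M,L,\epsilon$. There is $R$ with the following property. Fix any $0<\varrho\le1$, let $\mathcal W$ be an independent standard Brownian motion in $\mathbb R^k$, and let*

$$dX_t=\sum_iF_i(X_t)\,du^i_t+\varrho\,d\mathcal W_t.$$

*Then the readouts (3) satisfy, uniformly in $g\ge1$ and $u\in\mathcal U_L$,*

$$\mathbb P\Big(\max_{1\le|w|\le M}\sup_{t\le1}|\langle W_w,X_t\rangle-\operatorname{Sig}^w_t|>\epsilon\Big)\to0\qquad(k\to\infty).$$

Second, [1] leaves the initial state unspecified. Choosing it as a function of the weights gives a result for the Stratonovich equation displayed there. This is an existence statement: we do not bound the initial state or the readouts.

**Theorem 4.2.** *Let $\sigma\in C^2$ be saturating with $\sigma',\sigma''$ bounded, and let $A_i,b_i$ have independent $N(0,1)$ entries. Fix $M$ and $\epsilon>0$. With probability tending to one as $k\to\infty$, there are $x_0$ and vectors $W_w$ such that the solution of*

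$$dX_t=\sum_i\sigma(A_iX_t+b_i)\circ dB^i_t,\qquad X_0=x_0,$$

*satisfies, with $\operatorname{Sig}$ the Stratonovich signature,*

$$\mathbb P_B\Big(\max_{1\le|w|\le M}\sup_{t\le1}|\langle W_w,X_t-x_0\rangle-\operatorname{Sig}^w_t|>\epsilon\Big)\le\epsilon.$$

## A Gaussian matrices on adaptively chosen subspaces

This appendix combines Gaussian conditioning [3, 7] with the uniform normality of projections of a large Gaussian sample [6]. No continuity of the dynamics is used.

Call $y_1,\dots,y_m\in\mathbb R^k$ *queries* if $y_1=o$ and each $y_{l+1}$ is a Borel function of $X_0$, the biases, and the vectors $G_iy_r$ with $r\le l$ and $0\le i\le d$. For fixed increments, both the states (2) and the readouts (3) are generated in this way.

Let $\xi,\beta_0,\dots,\beta_d$ be standard normal variables. Let $\Gamma_0,\dots,\Gamma_d$ be centered Gaussian linear forms on $\mathbb R^k$ with $\mathbb E[\Gamma_ix\,\Gamma_iy]=\langle x,y\rangle$. Take all of them independent.

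A subspace $E$ is *$\zeta$-Gaussian* if, for all $i,i'$ and $x,y,z\in E$, the empirical law of the $k$ rows of

$$(X_0,\ b_i,\ b_{i'},\ G_ix,\ G_iy,\ G_{i'}z)$$

and the law of $(\xi,\beta_i,\beta_{i'},\Gamma_ix,\Gamma_iy,\Gamma_{i'}z)$ differ by at most $\zeta$ on every intersection of at most three half-spaces.

**Lemma A.1.** *There is an absolute constant $C_0$ with the following property. Let $E$ be spanned by $m$ queries, let $0<\zeta<1/2$ and $k\ge C_0m/\zeta^2$. With probability at least $1-C_0(d+1)^2e^{-k\zeta^2/C_0}$,*

$$E\text{ is }\zeta\text{-Gaussian},\qquad\max_i\|G_i\|\le3,\qquad\big|\|X_0\|-1\big|\le\zeta. \tag{4}$$

*Proof.* Orthonormalize the queries successively to obtain $o_1,\dots,o_m$. If a query lies in the span of the earlier ones, choose a new orthogonal direction measurably instead.

Conditionally on $X_0$, the biases and all $G_io_r$ with $r<l$, the vector $o_l$ is fixed. The restrictions of the $G_i$ to $\{o_1,\dots,o_{l-1}\}^\perp$ still have their original Gaussian law. By induction, the $G_io_l$ are independent standard Gaussian vectors, independent of $X_0$ and the biases.

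For fixed $i,i'$, the rows of $(X_0,b_i,b_{i'},(G_io_l)_l,(G_{i'}o_l)_l)$ are therefore an i.i.d. Gaussian sample in dimension at most $2m+3$. Expand $x,y,z$ in the basis $(o_l)$. Every test set then becomes an intersection of three half-spaces in this dimension.

These sets have VC dimension $O(m)$, so the expected uniform deviation is $O(\sqrt{m/k})$ [17, Chapter 8]. The bounded differences inequality and a union bound over $i,i'$ give the first assertion. The other two are standard Gaussian norm bounds [17]. $\square$

We use (4) through the following *transfer rule*. Put $\|\phi\|_{BV}=|\phi(-\infty)|+\operatorname{Var}\phi$. Every function of bounded variation is a superposition of a constant and indicators of half-lines, with total mass $\|\phi\|_{BV}$. So for a product of at most three such functions of linear forms in the rows, the empirical and Gaussian averages differ by at most $\zeta\prod\|\phi\|_{BV}$.

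One factor may instead be $X_0$, or $G_ix$ with $\|x\|=1$, if $\zeta$ is replaced by $C\sqrt\zeta$. To see this, clip that factor at $\pm\zeta^{-1/2}$. Its second moment is at most $9$ under both laws, so clipping changes it by at most $9\sqrt\zeta$ in $L^1$.

In particular, since $\xi$ is centered and independent of the other variables,

$$|\langle o,F_i(x)\rangle|\le C\sqrt\zeta\qquad(x\in E). \tag{5}$$

Let $\theta(x,y)$ be the angle between $x$ and $y$.

**Lemma A.2.** *There is a function $\tau(g)\to0$, depending only on $\sigma$, such that on (4), for $x,y\in E$ of norm at least $1/2$,*

$$\langle F_i(x),F_{i'}(y)\rangle=\mu^2+\delta_{ii'}\nu^2\Big(1-\frac2\pi\theta(x,y)\Big)+O(\eta), \tag{6}$$

$$\langle G_0o,F_i(x)\rangle=\delta_{i0}\,\nu\sqrt{2/\pi}\,\frac{\langle o,x\rangle}{\|x\|}+O(\eta), \tag{7}$$

*where $\eta=\sqrt\zeta+\tau(g)$.*

*Proof.* As $g\to\infty$, the variable $\sigma(g\Gamma_ix+\beta_i)$ tends to $\mu+\nu\operatorname{sgn}\Gamma_ix$ in $L^2$, uniformly over $\|x\|\ge1/2$. Apply the transfer rule and the usual formulas for Gaussian sign correlations. $\square$

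We also need the inequalities

$$\frac{\|x-y\|}{\|x\|\|y\|}\le\theta(x,y)\le\|x-y\|\qquad\text{if }\langle o,x\rangle=\langle o,y\rangle=1. \tag{8}$$

For the first, the triangle $0,x,y$ has height at least one over $[x,y]$, so $\|x\|\|y\|\sin\theta\ge\|x-y\|$. For the second, radial projection does not increase lengths outside the unit ball.

## B The initial state as a dither

Put $m_\emptyset(x)=1$ and $m_w(x)=\langle W_w,x\rangle$ for $w\ne\emptyset$. Put also

$$\omega_R(s)=\exp\Big(-\frac{R^2}{32(1+s^2)}\Big)+|d\sigma|\big(\{|a|>gR/4\}\big).$$

This tends to zero as $R\to\infty$, uniformly for $g\ge1$ and bounded $s$.

**Lemma B.1.** *Let $|w|<M$. Suppose that (4) holds and that $E$ contains $o$, $x$ and, if $w\neq\emptyset$, the vector $W_w$. Suppose $\alpha=\langle o,x\rangle\in[1/2,2]$. Then $\|W_{wi}\|\le Ce^{2MR^2}$ and*

$$\big|\langle W_{wi},F_{i'}(x)\rangle-\delta_{ii'}m_w(x)\big|\le C|m_w(x)|\big(|\alpha-1|+\omega_R(\|Px\|)\big)+Ce^{2MR^2}\sqrt\zeta,$$

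*where $C=C(\sigma,M)$.*

*Proof.* The $BV$ norms of $\psi$ and $\chi$ are at most $Ce^{2R^2}$. This gives the norm bound by induction, both before and after applying the projection $P$ in (3).

By (5), omitting this projection from $W_{wi}$ changes the inner product by at most the last error term. By the transfer rule, the same is true when we pass to the Gaussian expectation. It remains to compute that expectation.

Let $Z=\Gamma_io$. For $w\ne\emptyset$ let $H=\Gamma_iW_w$, which is independent of $Z$ because $W_w\perp o$. Both $\psi(Z)$ and $\chi(Z)H$ are centered. Hence the expectation vanishes for $i'\ne i$.

Now let $i'=i$, and put $N=\Gamma_iPx+\beta_i/g$. The pair $(H,N)$ is independent of $Z$, we have $\mathbb E[HN]=m_w(x)$, and $0<\operatorname{Var}N\le1+\|Px\|^2$. Almost surely,

$$\sigma(g\Gamma_ix+\beta_i)=\mu+\frac12\int\operatorname{sgn}(\alpha Z+N-a/g)\,d\sigma(a).$$

If $q$ is the density of $N$, Gaussian integration by parts gives $\mathbb E[H\operatorname{sgn}(c+N)]=2m_w(x)q(c)$. The weight $\chi$ cancels the density of $Z$. So for $w\ne\emptyset$ the expectation equals

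$$\frac{m_w(x)}{2\nu}\int\!\!\int_{-R}^Rq(\alpha z-a/g)\,dz\,d\sigma(a)=\frac{m_w(x)}{2\nu\alpha}\int\mathbb P(|N-a/g|\le\alpha R)\,d\sigma(a).$$

For $w=\emptyset$, pairing $z$ with $-z$ gives

$$\frac1{2\nu}\int\!\!\int_R^{R+1}\mathbb P(|N-a/g|\le\alpha z)\,dz\,d\sigma(a).$$

When $|a|\le gR/4$, each of these probabilities is at least $1-\mathbb P(|N|>R/4)$. Since $\int d\sigma=2\nu$, the Gaussian tail bound completes the proof. $\square$

## C Proofs

### C.1 Proof of Theorem 2.2

Fix a word of length $M$. Use as queries $o$, the readouts of its nonempty prefixes, and $X_1,\dots,X_n$. There are at most $n+M+1$ of them. Work on the event (4).

We have $\|PX_l\|\le\|X_l-X_0\|\le K:=L\|\sigma\|_\infty$. By (5), $\langle o,X_l\rangle=1+O(\sqrt\zeta)$. Since $W_{wi}\perp X_0$,

$$m_{wi}(X_l)=\sum_{m<l}\sum_{i'}\langle W_{wi},F_{i'}(X_m)\rangle\Delta^{i'}_m. \tag{9}$$

Let $e_r=\max_l|m_w(X_l)-S^w_l|$ for the prefix $w$ of length $r$. Then $e_0=0$ and $|S^w_l|\le L^r$. For small $\zeta$, Lemma B.1 gives

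$$e_{r+1}\le L\big(e_r+\vartheta(e_r+L^r+1)\big),\qquad\vartheta=C\omega_R(K)+Ce^{2MR^2}\sqrt\zeta.$$

Hence $\max_re_r\le C\vartheta$ when $\vartheta\le1$. Choose first $R$ and then $\zeta$ so that this is at most $\epsilon$. Lemma A.1 and a union bound over the $(d+1)^M$ words prove part 1.

For part 2, suppose $\max_i\|G_i\|\le3$. Then $X_l$ is Lipschitz in the increments, for the $\ell^1$ norm, with constant $\|\sigma\|_\infty(1+3gL\operatorname{Lip}\sigma)^n$. The iterated sums have Lipschitz constants depending only on $M,L$. It therefore suffices to apply part 1, with $\epsilon/2$, on a net of increments whose cardinality has logarithm at most $Cdn^2\log(2g)$.

Under the last hypothesis of the theorem, the second term of $\omega_R$ is $O(k^{-1/2})$. We may then take $R^2=O(\log(1/\epsilon))$, and $1/\zeta$ is polynomial in $1/\epsilon$. $\square$

### C.2 Proof of Theorem 2.3

Include the weights, biases and initial state in the initial $\sigma$-field. For adapted Hilbert space valued $H_m$ and $q\ge2$, Burkholder's inequality gives

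$$\Big\|\max_l\Big\|\sum_{m<l}H_m\Delta^i_m\Big\|\,\Big\|_{L^q}\le C_q\max_m\|H_m\|_{L^q}. \tag{10}$$

Thus $\|X_l\|$ and $S^w_l$ are bounded in every $L^q$, uniformly in $k,n,g$. For fixed $R$ the same holds for $\|W_w\|$.

Fix $R$ and take any sequence of parameters with $k/n\to\infty$. Apply Lemma A.1 conditionally on $B$ to the states and all readouts of length at most $M$, with $\zeta\to0$ sufficiently slowly. Then (4) has probability tending to one. By (5) and (10), $\max_l|\langle o,X_l\rangle-1|\to0$ in every $L^q$.

Lemma B.1 now yields

$$|\langle W_{wi},F_{i'}(X_l)\rangle-\delta_{ii'}m_w(X_l)|\le C|m_w(X_l)|\,\omega_R(\|X_l\|)+o(1).$$

By the moment bounds, the last term tends to zero in every $L^q$, uniformly in $l$. Put

$$e_r(q)=\limsup\max_{|w|=r}\big\|\max_l|m_w(X_l)-S^w_l|\big\|_{L^q}.$$

By (9), (10) and Hölder's inequality,

$$e_{r+1}(q)\le Ce_r(q)+C(1+e_r(2q))\sup_{k,n,g,l}\|\omega_R(\|X_l\|)\|_{L^{2q}},$$

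with $C$ independent of $R$. The supremum tends to zero as $R\to\infty$, because $\omega_R$ is bounded and the norms $\|X_l\|$ are tight.

By induction we can choose $R$, independently of the sequence, with $e_r(2)^2<\epsilon$ for all $r\le M$. Since the sequence was arbitrary, the required $C$ exists. $\square$

### C.3 Proof of Corollary 2.4

The controls in $\mathcal U_L$, stopped at times $t\le1$, form a compact space. Linear combinations of signature coordinates are continuous on it and form an algebra, by the shuffle identity. They separate points, since they include $t$ and all moments $\int_0^ts^mdu^i_s$. By the Stone–Weierstrass theorem they approximate $Y$ uniformly. Iterated sums approximate them uniformly with error $O(1/n)$. Part 1 follows from Theorem 2.2(2).

For Brownian controls, iterated sums converge in $L^2(dt\otimes\mathbb P)$ to iterated Itô integrals. Because time is a component, their span contains every multiple Itô integral over $t_1<\dots<t_m<t$ whose kernel is a polynomial in $(t_1,\dots,t_m,t)$. By the chaos expansion, this span is dense among square integrable progressive processes. Part 2 follows from Theorem 2.3. $\square$

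### C.4 Proof of Theorem 3.1

Write $X=X^{u,n}$ and $X'=X^{v,n'}$. Let $x_s,y_s$ be their states at the last point of the respective grid not exceeding $s$. With probability tending to one, (5)–(7) hold at all grid states with errors $O(\eta)$, where $\eta\to0$. Put

$$h=\|u-v\|_\infty+1/n+1/n'+\eta,\qquad\delta(t)=h^{1/3}+\sup_{s\le t}\|X_s-X'_s\|.$$

All states have bounded norm, so we may assume $h\le1$. Their component along $o$ is $1+O(\eta)$, and $\|x_s-y_s\|\le C\delta(s)$.

*Changing the control.* By (6) and (8), $\|F_i(y_s)-F_i(y_r)\|^2\le C(|s-r|+h)$. Freezing the integrand on intervals of length $\ell=h^{2/3}$ gives

$$\Big\|\int_0^tF_i(y_s)\,d(u^i-v^i)_s\Big\|\le C\sqrt{\ell+h}+Ch/\ell\le Ch^{1/3}.$$

Expanding the remaining square with (6), we obtain

$$\delta(t)^2\le Ch^{2/3}+C\int_0^t\!\!\int_0^s|D(r,s)|\,dr\,ds, \tag{11}$$

where

$$D(r,s)=\theta(x_s,y_r)+\theta(y_s,x_r)-\theta(x_s,x_r)-\theta(y_s,y_r).$$

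*Bounding the second difference.* The triangle inequality for angles gives $|D(r,s)|\le C\delta(s)$.

For separated times there is a better bound. By (7) and $u^0_t=t$, the function $\langle G_0o,X_t\rangle$ is monotone with speed bounded below. Therefore $\|x_s-x_r\|\ge c(s-r)-Ch$.

Suppose $s-r\ge C'\delta(s)$ with $C'$ large. By (8), the angle between any point of $[x_s,y_s]$ and any point of $[x_r,y_r]$ is at least $c(s-r)$. It is also bounded away from $\pi$, since these points are bounded and have component close to one along $o$.

Differentiating $\cos\theta=\langle x,y\rangle/(\|x\|\|y\|)$ once in each argument gives

$$\|\partial_x\partial_y\theta\|\le\frac{2}{\|x\|\|y\|\sin\theta}.$$

Integration over the two segments yields $|D(r,s)|\le C\delta(s)^2/(s-r)$. So in all cases $|D(r,s)|\le C\delta(s)^2/(s-r+\delta(s))$.

Inserting this in (11) gives

$$\delta(t)^2\le Ch^{2/3}+C\int_0^t\delta(s)^2\log\frac{C}{\delta(s)}\,ds.$$

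Osgood's lemma implies $\delta(1)\le Ch^\kappa$, which is the first assertion.

*The kernel.* For fixed $n$, induction over the steps with (5) and (6) shows that all inner products converge in probability. The limit $K_n$ is deterministic and solves the stated equation with the integrand frozen at grid points.

By the first assertion, $K_n$ is uniformly Cauchy in $n$. The same assertion shows that every sequence of schemes with $n\to\infty$ and $n=o(k)$ has the kernel $K=\lim K_n$. The diagonal values are at least one, so we may pass to the limit in the equation. $\square$

### C.5 Proof of Theorem 3.2

The mechanism resembles the splitting of trajectories in non-Lipschitz stochastic flows [11].

Fix $0<a\le1/4$. Let $U,V$ be independent $d$-dimensional Brownian motions. Drive two copies $X,X'$ of the same reservoir by time and by $\sqrt{1-a}\,U\pm\sqrt a\,V$. Put

$$e_l=X_l-X'_l,\qquad f(e)=\sqrt{\|e\|^2+a^2},\qquad D_i^\pm=F_i(X_l)\pm F_i(X'_l).$$

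Then

$$e_{l+1}-e_l=\frac{D_0^-}{n}+\sum_{i=1}^d\big(\sqrt{1-a}\,D_i^-\Delta U^i+\sqrt a\,D_i^+\Delta V^i\big).$$

The gradient of $f$ has norm at most one. Its Hessian is $z\mapsto(\|z\|^2-\langle e/f,z\rangle^2)/f$, and its third derivative is bounded by $C/a^2$.

Let $\Lambda^\pm$ be the trace minus the largest eigenvalue of the Gram matrix of $D_1^\pm,\dots,D_d^\pm$. Taylor's formula gives

$$n\,\mathbb E[f(e_{l+1})-f(e_l)\mid\mathcal F_l]\ge\frac{(1-a)\Lambda^-+a\Lambda^+}{2f(e_l)}-\|D_0^-\|-C_an^{-1/2}. \tag{12}$$

Apply Lemma A.1, conditionally on $U,V$, to the states of both copies. Write $\theta=\theta(X_l,X'_l)$. By (6), the Gram matrices of the $D_i^-$ and of the $D_i^+$ are, up to $o_{\mathbb P}(1)$,

$$\frac{4\nu^2\theta}{\pi}I\qquad\text{and}\qquad4\mu^2\mathbf 1\mathbf 1^\top+4\nu^2\Big(1-\frac\theta\pi\Big)I.$$

Hence the numerator in (12) equals

$$4\nu^2(d-1)\big(a+(1-2a)\theta/\pi\big)+o_{\mathbb P}(1).$$

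Since $d\ge2$, this is at least $c(a+\theta)-o_{\mathbb P}(1)$.

As in C.2, both states have component $1+o_{\mathbb P}(1)$ along $o$. Using (6), (8) and $a\le f(e)\le a+\|e\|$, we find

$$\frac{a+\theta}{f(e_l)}\ge\frac1{1+\|X_l\|\|X'_l\|}-o_{\mathbb P}(1),\qquad\|D_0^-\|\le C\sqrt{f(e_l)}+o_{\mathbb P}(1).$$

For fixed $a$ these errors can be taken bounded, and they are uniform in $l$. Put $\phi_l=\mathbb Ef(e_l)$. Jensen's inequality and the uniform second moments give

$$n(\phi_{l+1}-\phi_l)\ge c_1-C_1\sqrt{\phi_l}-o(1),$$

with $c_1,C_1>0$ independent of $a$.

Below the level $\phi_*=(c_1/(2C_1))^2$, each step increases $\phi_l$ by at least $c_1/(3n)$ for large $k$. Above it, one step decreases $\phi_l$ by at most $O(1/n)$. With $c_2=\min(c_1/3,\phi_*)$ it follows that

$$\liminf\mathbb E\|X_n-X'_n\|\ge c_2-a.$$

The two Brownian drivers have correlation $1-2a$. If $X_n^{(m)}$ is the $m$-th chaos component, then

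$$\mathbb E\|X_n-X'_n\|^2=2\sum_m\big(1-(1-2a)^m\big)\mathbb E\|X_n^{(m)}\|^2\le4aM\,\mathbb E\|X_n\|^2+2\,\mathbb E\|X_n-\Pi_MX_n\|^2.$$

Let $k\to\infty$ and then $a\to0$. This proves the theorem with $c=c_2^2/2$. $\square$

### C.6 Proof of Theorem 4.1

We use a change of measure, as is customary for noisy disordered dynamics [4]. Let $Q$ be the joint law of the reservoir and of the solution with drift frozen at $[t]=\lfloor nt\rfloor/n$. We shall fix $n$ large and let $k\to\infty$.

Under $Q$, conditionally on the noise, the grid states are queries. Outside an event of exponentially small probability we have $\sup_t\|\mathcal W_t\|\le3$, and the inner products of $\mathcal W_t$ with $o$ and with the readouts stay below $\sqrt\zeta$. The proof in C.1 therefore applies with $K=L\|\sigma\|_\infty+3$. Passing to all times and to iterated integrals costs $O(1/n)+2\sqrt\zeta$.

So for suitable $R$, the failure event $\mathcal B$ of the theorem satisfies $Q(\mathcal B)\le e^{-ck}$ for $n\ge n_0$ and $k\ge k_0(n)$. Here $c>0$ does not depend on $n$.

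By Girsanov's theorem, $d\mathbb P/dQ=\exp(N-\langle N\rangle/2)$ for a martingale $N$ evaluated at time one, with

$$\langle N\rangle\le\frac{kL^2}{\varrho^2}\sum_i\int_0^1\|F_i(X_s)-F_i(X_{[s]})\|^2ds.$$

Two applications of the Cauchy–Schwarz inequality give

$$\mathbb P(\mathcal B)\le e^{-ck/2}\big(\mathbb E_Qe^{6\langle N\rangle}\big)^{1/4}.$$

Let $J_{i,s,a}$ count the coordinates in which $gG_iX_s+b_i$ and $gG_iX_{[s]}+b_i$ lie on different sides of $a$. Since $\sigma$ has bounded variation, $6\langle N\rangle$ is at most an average of $\lambda J_{i,s,a}$ over $i,s,a$, where $\lambda=\lambda(\sigma,d,L,\varrho)$. By Jensen's inequality it suffices to prove, uniformly in $i,s,a$,

$$\mathbb E_Qe^{\lambda J_{i,s,a}}\le e^{ck}. \tag{13}$$

Choose $0<p<1$ with $3pe^\lambda\le c/2$, and let

$$\mathcal A=\{\|X_s-X_{[s]}\|\le p^2\|X_{[s]}\|\}.$$

Add $X_s$ to the queries. In the representation of Lemma A.1, $J_{i,s,a}$ counts the points of an i.i.d. Gaussian sample that lie in the symmetric difference of two half-spaces. The dimension depends only on $n$. On $\mathcal A$ this set has Gaussian measure at most $p+p^2$, by the density bound for $\Gamma_iX_{[s]}$ and Chebyshev's inequality for $\Gamma_i(X_s-X_{[s]})$.

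There is a finite family of sets of Gaussian measure at most $3p$ such that every such symmetric difference is contained in one of them. To obtain it, restrict to a large ball and slightly enlarge the sets given by a finite net of normals and offsets. Consequently

$$\mathbb E_Q[e^{\lambda J_{i,s,a}}1_{\mathcal A}]\le C(n,p)(1+3pe^\lambda)^k\le C(n,p)e^{ck/2}.$$

It remains to bound $Q(\mathcal A^c)$. Removing the bounded drift by Girsanov's theorem gives

$$Q(\|X_{[s]}\|\le r)\le e^{Ck/\varrho^2}(Cr)^{k/2}.$$

Choose $r$, independently of $n$, so that this is at most $e^{-\lambda k}$. Then choose $n$ so large that $Q(\|X_s-X_{[s]}\|>p^2r)\le e^{-\lambda k}$, using the Gaussian tail of the noise increment. As $J_{i,s,a}\le k$, the event $\mathcal A^c$ contributes at most $2$ to the expectation. This proves (13) for large $k$. $\square$

### C.7 Proof of Theorem 4.2

The argument adapts subnetwork selection by biases [18] and subset-sum tuning [14]. We use a standard stability fact. If Stratonovich vector fields converge locally in $C^1$ to $C^2$ fields with a non-exploding solution, then the solutions converge uniformly in probability on $[0,1]$. We may assume $M\ge2$.

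*Step 1: a small system which computes signature.* Choose $\beta$ with $\sigma'(\beta)\ne0$. Index $z\in\mathbb R^D$ by the words of lengths $2,\dots,M$, and consider

$$dz=\sum_i\big(\sigma(\beta\mathbf 1+C_iz+\Theta_iB)-\sigma(\beta)\mathbf 1\big)\circ dB^i,\qquad z_0=0. \tag{14}$$

Let coordinate $wi$ of $C_iz+\Theta_iB$ be $z_w/\sigma'(\beta)$ if $|w|\ge2$, and $\lambda B^w/\sigma'(\beta)$ if $|w|=1$. Let its other coordinates vanish.

As $\lambda\to0$, the equation for $(B,z/\lambda)$ converges to the equation of truncated signature. Fix $\lambda$ small. By stability there is $\eta>0$ such that $z/\lambda$ approximates signature to within $\epsilon/2$, with probability at least $1-\epsilon/2$, for all coefficient matrices within $\eta$ of $C_i,\Theta_i$.

All remaining claims hold with probability tending to one.

*Step 2: finding the matrices $C_i$.* Take disjoint sets $J,T$ of $\lfloor k/(8d+8)\rfloor$ neurons each. Split $J$ into blocks of size $D$, ignoring a remainder. The diagonal blocks of the $A_i$ are independent with full support. So there is a first block $I$ such that every $A_i[I,I]$ is within $\eta$ of $C_i$. This selection examines no other entries.

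By counting dimensions, choose a unit vector $x^*$, supported outside $J\cup T$, such that $A_ix^*$ vanishes on $I\cup T$ for all $i$. Choose it as a function of these rows only. On the other rows, the signs of $(A_ix^*)_j$ are independent fair signs, independent of the rows in $I\cup T$.

Define $v_i\in\mathbb R^k$ to be $\sigma(\beta)$ on $I$ and $\mu+\nu\operatorname{sgn}(A_ix^*)_j$ outside $I\cup T$. Its entries on $T$ will be chosen from $\{\mu-\nu,\mu+\nu\}$.

*Step 3: producing the matrices $\Theta_i$.* Fix $i'$. We want $(A_iv_{i'})_I$ to be close to column $i'$ of $\Theta_i$, for every $i$.

Start with all entries of $v_{i'}$ on $T$ equal to $\mu-\nu$. The residual $r\in\mathbb R^{(d+1)D}$, target minus current value, has Euclidean length $|r|=O_{\mathbb P}(\sqrt k)$. Switching entry $l\in T$ subtracts from $r$ the vector $2\nu(A_i[I,l])_i$. These vectors are i.i.d. nondegenerate Gaussians in a fixed dimension. Hence, for fixed $\eta'\le1/2$, each ball of radius $\eta'$ centered in the unit ball contains at least $ck$ of them.

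While $|r|>1$, switch an unused entry whose vector is within $\eta'$ of $r/|r|$. This lowers $|r|$ by at least $1/2$. Then switch one whose vector is within $\eta'$ of $r$. Only $O_{\mathbb P}(\sqrt k)$ entries are needed, and the final error is at most $\eta'$. Do this for each $i'$, with $\eta'$ small compared with $\eta$.

*Step 4: the initial state.* The rows of the $A_i$ indexed by $I\cup T$ are jointly linearly independent almost surely. So we can perturb $x^*$ to a vector $x^{**}$ which keeps the zeros on $I$ and the signs outside $I\cup T$, and which has the signs selected in Step 3 on $T$. We can also choose $y$ with $(A_iy+b_i)_I=\beta\mathbf 1$ for all $i$.

Put $x_0=y+\Lambda x^{**}$, and let $\Lambda\to\infty$ with $k$ fixed. Since $\sigma$ has limits and $\sigma''$ is bounded, $\sigma'$ tends to zero at infinity. The vector fields of $\xi=X-x_0$ therefore converge locally in $C^1$. The limit fields equal $v_i$ outside $I$ and $\sigma(\beta\mathbf 1+(A_i\xi)_I)$ on $I$.

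In the limit equation, $z=\xi-\sum_iv_iB^i$ is supported on $I$. It solves (14) with coefficients within $\eta$ of those chosen in Step 1.

The restrictions of $v_0,\dots,v_d$ to the complement of $I\cup T$ have independent two-valued entries, so they are linearly independent with probability tending to one. Hence $B$, and then $z/\lambda$, are linear functions of $\xi$. Take these functions as the readouts and choose $\Lambda$ sufficiently large. $\square$
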